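# An optimal proximal point algorithm for multi-block separable convex programming: a non-ergodic rate and matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Li, Dai and Li proved that their relaxed parameterized proximal point algorithm (GR-PPA) for $p$-block separable convex programs converges with an ergodic $\mathcal O(1/t)$ rate. Using subproblems of the same form, we construct a convergent algorithm whose last subproblem solutions have primal-dual gap at most $\kappa_p\rho R/(N-p+1)$ after $N$ subproblems. Here $\kappa_p=\sqrt{p(p^2-1)/12}$, and $R,\rho$ are the primal and dual radii. We then show that no deterministic method can guarantee less than $\kappa_p\rho R/(N-1)$, even if it chooses the blocks adaptively. The algorithm is therefore exactly optimal for two blocks, and optimal up to $p-2$ subproblems in general. For every prescribed order of the blocks we determine the minimax error exactly. Finally, for $p\ge3$, every method with the update pattern of GR-PPA is asymptotically worse by a factor of at least $\sqrt{3p/(p+1)}$.

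## 1 Introduction

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathbf I$ for the identity matrix and $\mathbf 1$ for the all-ones vector of $\mathbb R^p$. For a real number $t$, put $t_+=\max\{t,0\}$.

The problem studied here is
$$\min\Big\{\phi(u):=\sum_{i=1}^pf_i(x_i)\ \Big|\ Au:=\sum_{i=1}^pA_ix_i=b,\ \ x_i\in\mathcal X_i\Big\},\tag{1.1}$$
where $p\ge2$, $u=(x_1,\dots,x_p)$, each $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex, each $\mathcal X_i$ is closed and convex, and $A_i\in\mathbb R^{m\times n_i}$. Let $\Omega=\mathcal X_1\times\dots\times\mathcal X_p\times\mathbb R^m$. Let $\Omega^*$ be the set of saddle points on $\Omega$ of the Lagrangian $L(u,\lambda)=\phi(u)-\langle\lambda,Au-b\rangle$.

**Assumption 1.1.** *The set $\Omega^*$ is nonempty, and every $A_i$ has full column rank.*

These are the hypotheses used in the proofs of [1]. They ensure that the block subproblem
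$$P_i(\sigma,d):=\arg\min_{x_i\in\mathcal X_i}\Big\{f_i(x_i)+\frac\sigma2\|A_ix_i-d\|^2\Big\},\qquad\sigma>0,\ d\in\mathbb R^m,\tag{1.2}$$
has a unique solution. One evaluation of (1.2) is a *call*, and one call to each block is a *sweep*. As in [1], a point $\hat w=(\hat u,\hat\lambda)$ is tested against $w=(u,\lambda)\in\Omega$ through
$$\operatorname{Gap}(\hat w;w):=L(\hat u,\lambda)-L(u,\hat\lambda).$$
In the notation of [1], this is $\phi(\hat u)-\phi(u)+\langle\hat w-w,\mathcal J(w)\rangle$. Given a starting point $w^0\in\Omega$ and radii $R,\rho>0$, the *error* of $\hat w$ is the supremum of $\operatorname{Gap}(\hat w;w)$ over
$$\mathcal B=\Big\{w\in\Omega:\ \sum_i\|A_i(x_i-x_i^0)\|^2\le R^2,\ \|\lambda-\lambda^0\|\le\rho\Big\}.$$

The proximal point algorithm (PPA) goes back to Martinet [11] and Rockafellar [15]. Extending the two-block method of [2], Bai, Li, Dai and Li [1] introduced GR-PPA, which has a positive definite proximal matrix $G$ and a relaxation factor $\gamma\in(0,2)$. Each of its sweeps calls block 1 and then blocks $2,\dots,p$ in parallel. They proved that the iterates converge, and that the average $\mathbf w$ over $T$ sweeps satisfies
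$$\operatorname{Gap}(\mathbf w;w)\le\frac{\|w^0-w\|_G^2}{2\gamma T},\qquad w\in\Omega.\tag{1.3}$$
They left the non-ergodic rate open.

Several lines of work bear on (1.3). Tight ergodic constants are known for particular algorithms, including the relaxed PPA [8] and the Douglas–Rachford and Davis–Yin methods [13]. Sequential multi-block splittings on graphs appear in [3], and ergodic rates on trees in [18]. The last iterate of the classical splittings converges more slowly than the average in the worst case [6], but varying penalties restore the order $1/t$ [10, 16].

On the side of lower bounds, Woodworth and Srebro [17] determined the complexity of finite sums with proximal oracles up to constant factors. Exact bounds are known for fixed-point and KKT residuals when the oracle is an entire fixed-point map [4, 14]. Those results take the splitting as given, so they do not say how the individual subproblems are best used.

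This article answers that question for the gap in (1.3). Put
$$\kappa_p:=\sqrt{p(p^2-1)/12}.$$
We construct a sequential weighted PPA (**SW-PPA**) with the following properties.

- It converges globally (Theorem 2.1). After $N$ calls its error is at most $\kappa_p\rho R/(N-p+1)$, without any averaging of the primal iterates (Theorem 2.2).
- Every deterministic method has worst-case error at least $\kappa_p\rho R/(N-1)$. For any prescribed order of calls, SW-PPA with suitable weights is exactly minimax optimal (Theorem 2.3).
- For $p\ge3$, no choice of parameters, relaxation, averaging or momentum lets GR-PPA match this guarantee once three or more sweeps are made (Theorem 2.4 and Section 3).

We know of no earlier determination of the optimal constant for (1.1). Section 2 contains the algorithm and the proofs, Section 3 compares the result with (1.3), and Section 4 concludes.

## 2 Main results

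Both the upper and the lower bounds reduce to one geometric question: how close to the diagonal of the unit cube can a monotone path with $N$ axis-parallel steps stay?

### 2.1 Formation of SW-PPA

A *schedule of total $M>0$* consists of an order $I=(i_1,\dots,i_N)\in\{1,\dots,p\}^N$ and weights $\omega_1,\dots,\omega_N\ge0$ whose cumulative sums
$$W_j^k=\sum_{l\le k,\ i_l=j}\omega_l$$
satisfy $W^N=M\mathbf 1$. Its deviation from the diagonal is
$$y^k=W^k-\frac1p\Big(\sum_jW_j^k\Big)\mathbf 1 .$$
Thus $y^0=y^N=0$. The increment $y_j^k-y_j^{k-1}$ equals $\omega_k(p-1)/p$ for $j=i_k$ and $-\omega_k/p$ otherwise.

For an integer $M\ge1$, the *cyclic schedule* is
$$N=M+p-1,\qquad i_k\equiv k\pmod p,\qquad\omega_k=\min\{k,M\}-(k-p)_+\ \ge1.\tag{2.1}$$

**Lemma 2.1.**
*(a) The cyclic schedule has total $M$, and $\|y^k\|\le\kappa_p$ for all $k$.*

*(b) Every schedule of total $1$ satisfies $\sum_{k=1}^{N-1}\|y^k\|\ge\kappa_p$.*

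**Proof.** (a) The entries of $W^k$ are the projections of $k,k-1,\dots,k-p+1$ onto $[0,M]$. Hence $W^N=M\mathbf 1$. Since projection is nonexpansive,
$$\|y^k\|^2=\frac1p\sum_{i<j}(W_i^k-W_j^k)^2\le\frac1p\sum_{i<j}(i-j)^2=\kappa_p^2 .$$

(b) Let $y_{(1)}\le\dots\le y_{(p)}$ be the sorted entries of a vector $y$. The Cauchy–Schwarz inequality gives
$$\sum_{i<j}|y_i-y_j|=\sum_{r=1}^p(2r-p-1)y_{(r)}\le2\kappa_p\|y\|.$$
For $t\in(0,1)$, let $n_k(t)$ be the number of entries of $W^k$ that exceed $t$. It rises from $0$ to $p$ by at most one per step, so it takes each of the values $1,\dots,p-1$. Therefore
$$2\kappa_p\sum_k\|y^k\|\ge\sum_k\sum_{i<j}|W_i^k-W_j^k|=\int_0^1\sum_kn_k(t)\big(p-n_k(t)\big)\,dt\ge\sum_{r=1}^{p-1}r(p-r)=2\kappa_p^2.\qquad\square$$

For any $u$, define
$$z_j(u)=A_jx_j-\frac1p(Au-b),$$
so that $\sum_jz_j(u)=b$. In the algorithm below, steps of weight zero are deleted from the schedule.

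---

**Algorithm 2.1** (SW-PPA for problem (1.1))

Choose a schedule of total $M$, numbers $\kappa\ge\max_k\|y^k\|$ and $\beta>0$, a point $w^0\in\Omega$, and one of the options L (last iterate) and E (ergodic). Set $s_k=\kappa^2-\|y^k\|^2$, $v_j^0=z_j(u^0)$ and $\mu^0=\lambda^0$.

For $k=1,\dots,N$, with $i=i_k$:

1. Set
$$\alpha_k=\frac{\omega_k}{W_i^k},\quad\theta_k=\max\{-y_i^{k-1},y_i^k\},\quad h_k=\theta_k+y_i^{k-1},\quad q^k=v_i^{k-1}+\frac{h_k}\beta\mu^{k-1}.$$
2. Solve one subproblem:
$$\text{L: }\ x_i^k=P_i\Big(\frac\beta{\alpha_k\theta_k},\ (1-\alpha_k)A_ix_i^{k-1}+\alpha_kq^k\Big),\qquad\quad\text{E: }\ \tilde x^k=P_i\Big(\frac\beta{\theta_k},\,q^k\Big).$$
3. Determine the other one of $x_i^k,\tilde x^k$ from $x_i^k=(1-\alpha_k)x_i^{k-1}+\alpha_k\tilde x^k$. Keep $x_j^k=x_j^{k-1}$ for $j\ne i$.
4. Set
$$\lambda^k=\frac\beta{\theta_k}(q^k-A_i\tilde x^k),\qquad v_j^k=v_j^{k-1}-\frac{y_j^k-y_j^{k-1}}\beta\lambda^k\quad(j=1,\dots,p).$$
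5. If $s_k>s_{k-1}$, set $\mu^k=\big(s_{k-1}\mu^{k-1}+(s_k-s_{k-1})\lambda^k\big)/s_k$. Otherwise set $\mu^k=\mu^{k-1}$.

Output $\hat u=(x_1^N,\dots,x_p^N)$ and $\hat\lambda=\frac1{pM}\sum_{k=1}^N\omega_k\lambda^k$.

---

We have $\theta_k>0$ because $y_i^k-y_i^{k-1}>0$, so the algorithm is well defined. Under option L, each $\hat x_i$ is the solution of the last subproblem of block $i$. It therefore keeps any sparsity or low rank produced by that subproblem.

**Remark 2.1.** Take the cyclic schedule and $\kappa=\kappa_p$. The first $M$ steps have $\omega_k=\min\{k,p\}$, so the horizon is needed only in the last $p-1$ calls. For $p\le k\le M$,
$$\omega_k=p,\qquad\theta_k=-y_{i_k}^{k-1}=\frac{p-1}2,\qquad h_k=s_k=0.\tag{2.2}$$
In this range, option E is the complete-graph Douglas–Rachford method of Bredies, Chenchene and Naldi [3], applied to the dual problem with relaxation factor 2. That method is a PPA with a semidefinite proximal matrix. The new ingredient is the treatment of arbitrary weights, which includes the opening and closing steps. The passage from option E to option L adapts a device of [5, 10, 16].

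### 2.2 Convergence analysis of SW-PPA

For $w=(u,\lambda)\in\Omega$, define
$$r_j^k(w)=\beta\big(z_j(u)-v_j^k\big)-y_j^k\lambda,\qquad\Phi_k(w)=\frac1{2\beta}\Big(\sum_j\|r_j^k(w)\|^2+s_k\|\lambda-\mu^k\|^2\Big)\ge0,$$
$$\Psi_k(w)=\sum_jW_j^k\Big[f_j(x_j^k)-f_j(x_j)-\langle\lambda,A_j(x_j^k-x_j)\rangle\Big]+\frac1p\sum_{l=1}^k\omega_l\langle\lambda^l-\lambda,Au-b\rangle .$$
We abbreviate $\xi^k=A_{i_k}\tilde x^k$.

**Lemma 2.2.** *Under either option, for all $w\in\Omega$ and $1\le k\le N$,*
$$\Psi_k(w)-\Psi_{k-1}(w)\ \le\ \omega_k\langle\lambda^k-\lambda,\ \xi^k-z_{i_k}(u)\rangle\ \le\ \Phi_{k-1}(w)-\Phi_k(w).\tag{2.3}$$
*Consequently $\Phi_k(w)+\Psi_k(w)$ is nonincreasing in $k$, and*
$$M\operatorname{Gap}(\hat w;w)\le\Phi_0(w).\tag{2.4}$$

**Proof.** Write $i=i_k$. Let $x^+$ be the solution of the subproblem in step 2, so $x^+=x_i^k$ under option L and $x^+=\tilde x^k$ under option E. In both cases $\lambda^k=\sigma(d-A_ix^+)$, where $(\sigma,d)$ are the arguments of $P_i$. The optimality condition of (1.2) is therefore
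$$f_i(x^+)-f_i(x)\le\langle\lambda^k,A_i(x^+-x)\rangle,\qquad x\in\mathcal X_i.\tag{2.5}$$
Step 3 says that $W_i^kx_i^k-W_i^{k-1}x_i^{k-1}=\omega_k\tilde x^k$. We claim that
$$W_i^kf_i(x_i^k)-W_i^{k-1}f_i(x_i^{k-1})-\omega_kf_i(x_i)\le\omega_k\langle\lambda^k,\xi^k-A_ix_i\rangle.$$
Under option L, this follows by adding (2.5) at $x=x_i^{k-1}$ and at $x=x_i$ with weights $W_i^{k-1}$ and $\omega_k$. Under option E, it follows from convexity of $f_i$ and (2.5) at $x=x_i$. Hence
$$\Psi_k-\Psi_{k-1}\le\omega_k\Big\langle\lambda^k-\lambda,\ \xi^k-A_ix_i+\frac1p(Au-b)\Big\rangle,$$
which is the first inequality of (2.3).

For the second, put $\Delta=\lambda-\lambda^k$. Steps 1 and 4 give
$$r_j^k=r_j^{k-1}-(y_j^k-y_j^{k-1})\Delta,\qquad r_i^{k-1}=\beta\big(z_i(u)-\xi^k\big)-y_i^{k-1}\Delta-h_k(\lambda^k-\mu^{k-1}).\tag{2.6}$$
Set
$$D=s_{k-1}-s_k=2\omega_ky_i^{k-1}+\frac{p-1}p\omega_k^2=\omega_k(y_i^{k-1}+y_i^k).$$
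Then $\omega_kh_k=D_+$. Also $\sum_jr_j^{k-1}=0$, because $\sum_jv_j^{k-1}=b$. Using (2.6),
$$\begin{aligned}\sum_j\|r_j^k\|^2-\sum_j\|r_j^{k-1}\|^2&=-2\omega_k\langle r_i^{k-1},\Delta\rangle+\frac{p-1}p\omega_k^2\|\Delta\|^2\\&=-2\beta\omega_k\langle z_i(u)-\xi^k,\Delta\rangle+D\|\Delta\|^2+2D_+\langle\lambda^k-\mu^{k-1},\Delta\rangle.\end{aligned}$$
It remains to show that the last two terms together are at most
$$s_{k-1}\|\lambda-\mu^{k-1}\|^2-s_k\|\lambda-\mu^k\|^2 .$$
If $D\ge0$, they equal $D\big(\|\lambda-\mu^{k-1}\|^2-\|\lambda^k-\mu^{k-1}\|^2\big)$, and the bound holds because $\mu^k=\mu^{k-1}$. If $D<0$, they equal $-(s_k-s_{k-1})\|\lambda-\lambda^k\|^2$, and the bound follows from step 5 and convexity of the squared norm. This proves (2.3).

Finally, $\Psi_0=0$. Since $W^N=M\mathbf 1$ and $\sum_k\omega_k=pM$, we have $\Psi_N(w)=M\operatorname{Gap}(\hat w;w)$. Summing (2.3) over $k$ gives (2.4). $\square$

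The next proof compares the energies of two cluster points. This is an Opial-type argument, used in a similar way for accelerated methods in [9].

**Theorem 2.1.** *Let Assumption 1.1 hold, and fix $\beta>0$ and $w^0\in\Omega$. Let $\hat w^M=(\hat u^M,\hat\lambda^M)$ be the output of Algorithm 2.1 with the schedule (2.1) and $\kappa=\kappa_p$. Under either option, $\{\hat w^M\}$ is bounded, all its cluster points lie in $\Omega^*$, and $\hat u^M$ converges to a solution of (1.1). Under option E, the whole sequence $\hat w^M$ converges.*

**Proof.** *Boundedness.* For $w^*\in\Omega^*$ we have $\Psi_k(w^*)\ge0$, so $\Phi_k(w^*)\le\Phi_0(w^*)$. Thus the $v_j^k$ are bounded uniformly in $k$ and $M$. The same then holds for $\lambda^k$, by the update of $v_{i_k}^k$ and $\omega_k\ge1$. It follows for $\mu^k$ by step 5 and for $\xi^k$ by step 4. Since
$$MA_i\hat x_i^M=\sum_{k:\,i_k=i}\omega_k\xi^k,\tag{2.7}$$
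the outputs are bounded. By (2.4), a cluster point $w'$ satisfies $\operatorname{Gap}(w';w)\le0$ for all $w\in\Omega$, that is, $w'\in\Omega^*$.

*Averages.* All runs follow, up to step $M$, the infinite run with $\omega_k=\min\{k,p\}$. From now on the index $k$ refers to that run. For $k\ge p$, (2.2) holds, $y^k$ is $p$-periodic, and each $y_j^k$ has mean zero over a period. For a bounded sequence $a^k$ and a residue $c$ modulo $p$, write
$$[a]_c=\frac pM\sum_{p\le k\le M,\ k\equiv c}a^k .$$
By (2.7), $[\xi]_i=A_i\hat x_i^M+\mathcal O(1/M)$. Summing the updates of the bounded sequence $v_i^k$ gives
$$[\lambda]_i=\frac1p\sum_c[\lambda]_c+\mathcal O(1/M)=\hat\lambda^M+\mathcal O(1/M).$$

Let $\hat w^M\to w'$ along a subsequence, and note that $z_i(u')=A_ix_i'$. Average (2.6) over $k\equiv i$. The first identity gives $[r_j(w')]_i-[r_j(w')]_{i-1}\to0$, and the second gives $[r_i(w')]_{i-1}\to0$. Hence, along this subsequence,
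$$[r_j(w')]_c\to0\qquad\text{for all }j\text{ and }c.\tag{2.8}$$

*Uniqueness of the primal limit.* Let $w',w''$ be cluster points, and put $d_j=A_j(x_j''-x_j')$. Then
$$r_j^k(w')=r_j^k(w'')-\beta d_j+y_j^k(\lambda''-\lambda').\tag{2.9}$$
The point $(u'',\lambda')$ is also a saddle point. Since $x_j'$ and $x_j''$ both minimize $f_j-\langle\lambda',A_j\,\cdot\,\rangle$ on $\mathcal X_j$, we have $\Psi_k(u'',\lambda')=\Psi_k(w')$.

The sum $\Phi_k+\Psi_k$ converges at every saddle point, so $\Phi_k(u'',\lambda')-\Phi_k(w')$ converges. Equivalently, $\sum_j\langle r_j^k(w'),d_j\rangle$ has a limit. By (2.8) for $w'$, this limit is $0$. By (2.9) and (2.8) for $w''$, it is $-\beta\sum_j\|d_j\|^2$. Thus every $d_j=0$, and $u'=u''$.

*Uniqueness of the dual limit under option E.* Add (2.5) at $x=x_i^*$ to the optimality condition of $x_i^*$ tested at $\tilde x^k$. This shows that the middle term of (2.3) is nonnegative at saddle points. So $\Phi_k(w')$ and $\Phi_k(w'')$ both converge.

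By (2.9) with $d_j=0$ and $\|y^k\|=\kappa_p$, the sequence $\sum_jy_j^k\langle r_j^k(w'),\lambda''-\lambda'\rangle$ has a limit. By (2.8) for $w'$ and for $w''$, this limit equals both $0$ and $\kappa_p^2\|\lambda''-\lambda'\|^2$. Hence $\lambda'=\lambda''$. $\square$

**Theorem 2.2.** *Let Assumption 1.1 hold. Under either option, the output of Algorithm 2.1 satisfies*
$$\operatorname{Gap}(\hat w;w)\le\frac1{2M}\Big(\beta\sum_{i=1}^p\|A_i(x_i^0-x_i)\|^2+\frac{\kappa^2}\beta\|\lambda^0-\lambda\|^2\Big),\qquad w\in\Omega.\tag{2.10}$$
*With $\beta=\kappa\rho/R$, its error is at most $\kappa\rho R/M$. In particular, for every $N\ge p$, the cyclic schedule with $\kappa=\kappa_p$ gives error at most*
$$\frac{\kappa_p\,\rho R}{N-p+1}.\tag{2.11}$$

**Proof.** We have
$$\Phi_0(w)=\frac\beta2\sum_j\|z_j(u)-z_j(u^0)\|^2+\frac{\kappa^2}{2\beta}\|\lambda-\lambda^0\|^2 .$$
The vectors $z_j(u)-z_j(u^0)$ are obtained from the vectors $A_j(x_j-x_j^0)$ by subtracting their mean, which does not increase the sum of squares. So (2.4) implies (2.10). The other statements follow from the definition of $\mathcal B$ and Lemma 2.1(a). $\square$

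**Remark 2.2.** Let $\beta=\kappa\rho/R$, and suppose that $\mathcal B$ contains a saddle point $w^*$. If $A\hat u\ne b$, test (2.10) at $u=u^*$ and $\lambda=\lambda^*-\rho(A\hat u-b)/\|A\hat u-b\|$. Together with $0\le\operatorname{Gap}(\hat w;w^*)\le\kappa\rho R/M$, this gives
$$\|A\hat u-b\|\le\frac{5\kappa R}{2M},\qquad|\phi(\hat u)-\phi(u^*)|\le\Big(\rho+\frac52\|\lambda^*\|\Big)\frac{\kappa R}M .$$
Under option L these estimates involve no averaged quantity.

### 2.3 Optimality of SW-PPA

A *deterministic method with $N$ calls* knows $A_1,\dots,A_p,b,w^0,R,\rho$ and $N$. At each call it chooses $(i,\sigma,d)$ as an arbitrary function of the earlier replies. It then receives $P_i(\sigma,d)$ and the value of $f_i$ at that point. Its output is an arbitrary function of the replies, and an output outside $\Omega$ has infinite error. No linear-span condition is imposed.

The *worst-case error* of a method is the supremum of its error over all problems, of any dimension, and all starting points for which Assumption 1.1 holds and $\mathcal B\cap\Omega^*\neq\emptyset$.

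For an order $I$ in which every block occurs, let
$$\delta(I)=\min\Big\{\max_k\|y^k\|:\ \text{schedules of total 1 with order }I\Big\}.$$
This is the value of a convex program with a compact feasible set. It is positive by Lemma 2.1(b). We first put these geometric quantities in dual form.

**Lemma 2.3.** *For every order $I$ there are probability vectors $F^1,\dots,F^N\in\mathbb R^p$ such that $F^k_{i_k}=0$ for all $k$ and*
$$\max_k\|F^{k+1}-F^k\|\le1/\kappa_p.\tag{2.12}$$
*If every block occurs in $I$, they can instead be chosen with*
$$\sum_k\|F^{k+1}-F^k\|\le1/\delta(I).\tag{2.13}$$

**Proof.** If some block $j$ does not occur, let every $F^k$ be the $j$-th unit vector.

Otherwise, the tuples $(y^1,\dots,y^{N-1})$ of the schedules of total 1 with order $I$ form a nonempty compact convex subset of $(\mathbf 1^\perp)^{N-1}$. Equip this space with one of two norms:

- for (2.12), the norm $\sum_k\|y^k\|$, and put $\delta=\kappa_p$;
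- for (2.13), the norm $\max_k\|y^k\|$, and put $\delta=\delta(I)$.

In both cases every tuple in the set has norm at least $\delta$. By separation, there is $(\zeta^1,\dots,\zeta^{N-1})\in(\mathbf 1^\perp)^{N-1}$ of dual norm at most one such that, for all these schedules,
$$\delta\le\sum_{k=1}^{N-1}\langle\zeta^k,W^k\rangle=\sum_{l=1}^N\omega_lZ^l_{i_l},\qquad\text{where }Z^l=\sum_{k=l}^{N-1}\zeta^k .$$
Let $a_i=\min\{Z_i^l:i_l=i\}$ and $S=\sum_ia_i$. Put the whole weight of each block on an index attaining its minimum. This shows $S\ge\delta$.

The vectors $\tilde F^l=(a-Z^l)/S$ have coordinate sum one. They satisfy $\tilde F^l_{i_l}\le0$ and $\tilde F^{l+1}-\tilde F^l=\zeta^l/S$. Let $F^l$ be the Euclidean projection of $\tilde F^l$ onto the probability simplex. Its entries are $(\tilde F_i^l-t)_+$ for some $t$, and $t\ge0$ because $\tilde F^l$ has sum one. Hence $F^l_{i_l}=0$.

Projection is nonexpansive, so $\|F^{l+1}-F^l\|\le\|\zeta^l\|/\delta$. The two dual norms are $\max_k\|\zeta^k\|$ and $\sum_k\|\zeta^k\|$ respectively, which gives (2.12) and (2.13). $\square$

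The hard problems are produced by a resisting oracle, a technique due to Nemirovski and Yudin [12] and also used in [7, 17]. Fix a method with $N\ge p$ calls, and take
$$m=n_i=5N,\qquad A_i=\mathbf I,\qquad\mathcal X_i=\mathbb R^m,\qquad b=0,\qquad w^0=0 .$$
At the $k$-th call $(i_k,\sigma_k,d^k)$, the oracle chooses a *slope* $g^k\in\mathbb R^m$ and forms
$$f^{(k)}(x)=\max\{\langle g^l,x\rangle:\ l\le k,\ i_l=i_k\}.$$
It replies with the point $\bar x^k=\arg\min_x\{f^{(k)}(x)+\frac{\sigma_k}2\|x-d^k\|^2\}$ and the value $f^{(k)}(\bar x^k)$.

**Lemma 2.4.** *Suppose that, after the $N$ calls, there are vectors $\lambda^*,x_1^\circ,\dots,x_p^\circ$ and numbers $c_i\ge0$ with $\|\lambda^*\|\le\rho$, $\sum_ix_i^\circ=0$ and $\sum_i\|x_i^\circ\|^2<R^2$, such that for every $k$:*

*(a) $\langle g-g^k,\bar x^k\rangle=0$ for $g=\lambda^*$ and for every $g=g^l$ with $l>k$ and $i_l=i_k$;*

*(b) $\langle\lambda^*-g^k,x_{i_k}^\circ\rangle\ge c_{i_k}$.*

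*Then the worst-case error of the method is at least $\sum_ic_i$.*

**Proof.** Let $\hat w$ be the output. Since $m>2N+2p+1$, there is a unit vector $e$ orthogonal to $\lambda^*$ and to all $g^k,\bar x^k,x_i^\circ,\hat x_i$. Put $x_i^*=x_i^\circ+\eta_ie$, where the $\eta_i$ are nonzero, sum to zero, and are so small that $\sum_i\|x_i^*\|^2\le R^2$.

Let $C_i$ be the convex hull of $x_i^*$ and the replies of block $i$. For a constant $K\ge0$ to be fixed below, define
$$f_i(x)=\max\Big\{\langle\lambda^*,x\rangle-c_i,\ \max_{k:\,i_k=i}\langle g^k,x\rangle\Big\}+K\operatorname{dist}(x,C_i),$$
where an empty maximum is $-\infty$. These functions are convex and finite.

We have $f_{i_k}\ge f^{(k)}$, with equality at $\bar x^k$ by (a) and $c_{i_k}\ge0$. So all replies are correct for these $f_i$, and on this problem the method outputs $\hat w$.

By (b), $x_i^*$ minimizes $f_i-\langle\lambda^*,\cdot\rangle$, with minimum value $-c_i$. As $\sum_ix_i^*=0$, the point $w^*=(u^*,\lambda^*)$ lies in $\Omega^*\cap\mathcal B$, and
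$$\operatorname{Gap}(\hat w;w^*)=\sum_i\big(f_i(\hat x_i)-\langle\lambda^*,\hat x_i\rangle+c_i\big).$$
It suffices to ensure that $f_i(\hat x_i)\ge\langle\lambda^*,\hat x_i\rangle$ for each $i$.

For the blocks with $\hat x_i\notin C_i$, this holds once $K$ is large enough. If $\hat x_i\in C_i$, orthogonality to $e$ forces $\hat x_i$ to be a convex combination of replies of block $i$ alone. Let $l$ be the last call to that block. By (a), each of these replies satisfies $\langle\lambda^*,\bar x^k\rangle=\langle g^k,\bar x^k\rangle=\langle g^l,\bar x^k\rangle$. Hence $f_i(\hat x_i)\ge\langle g^l,\hat x_i\rangle=\langle\lambda^*,\hat x_i\rangle$. $\square$

**Theorem 2.3.** *Let $N\ge p\ge2$.*

*(a) The infimum $\mathcal E_{p,N}$ of the worst-case errors of deterministic methods with $N$ calls satisfies*
$$\frac{\kappa_p\,\rho R}{N-1}\ \le\ \mathcal E_{p,N}\ \le\ \frac{\kappa_p\,\rho R}{N-p+1}.$$
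*In particular, $\mathcal E_{2,N}=\rho R/\big(\sqrt2\,(N-1)\big)$.*

*(b) Let $I$ be an order in which every block occurs. The least worst-case error of a deterministic method that calls the blocks in the order $I$ is exactly $\delta(I)\rho R$. Algorithm 2.1 attains it under either option.*

**Proof.** The upper bounds follow from Theorem 2.2. For (b), take weights attaining $\delta(I)$, with $M=1$ and $\kappa=\delta(I)$.

For the lower bounds, fix positive numbers $\ell_1,\dots,\ell_{N-1}$ before the first call. In case (a), let $\ell_k=1/\kappa_p$. In case (b), take $F^k$ satisfying (2.13) and let $\ell_k=\|F^{k+1}-F^k\|+\eta$, where $\eta>0$. Put
$$\ell=\sum_k\ell_k,\qquad\rho_k=\rho\sqrt{\ell_k/\ell}.$$

The oracle uses the slopes $g^k=\sum_{j<k}\rho_je_j$. For $k<N$, the unit vector $e_k$ is chosen after the $k$-th reply, orthogonal to $e_1,\dots,e_{k-1}$ and to $\bar x^1,\dots,\bar x^k$. Let $\lambda^*=g^N$. Then $\|\lambda^*\|=\rho$, and condition (a) of Lemma 2.4 holds.

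In case (a) the slopes were defined without knowledge of the future order. The order is known once the calls are over, and we then choose $F^k$ satisfying (2.12). In both cases, $\|F^{k+1}-F^k\|\le\ell_k$. For $0<C<\rho R/\ell$, set
$$x_i^\circ=C\sum_{j=1}^{N-1}\frac{F_i^{j+1}-F_i^j}{\rho_j}\,e_j,\qquad c_i=CF_i^N\ge0 .$$
Then $\sum_ix_i^\circ=0$, and
$$\sum_i\|x_i^\circ\|^2\le C^2\sum_j\frac{\ell_j^2}{\rho_j^2}=\frac{C^2\ell^2}{\rho^2}<R^2,\qquad\langle\lambda^*-g^k,x_{i_k}^\circ\rangle=C\big(F_{i_k}^N-F_{i_k}^k\big)=c_{i_k}.$$
By Lemma 2.4, the worst-case error is at least $\sum_ic_i=C$, and hence at least $\rho R/\ell$.

In case (a), $\ell=(N-1)/\kappa_p$. In case (b), $\ell\le1/\delta(I)+(N-1)\eta$, and we let $\eta\downarrow0$. $\square$

**Remark 2.3.** By part (a), SW-PPA with $N+p-2$ calls is, in the worst case, at least as accurate as any deterministic method with $N$ calls. The excess is less than one sweep, whatever the target accuracy. The lower bounds use only the single test point $w^*$, so Theorem 2.3 also holds for the Lagrangian error $L(\hat u,\lambda^*)-\phi(u^*)$.

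Call a deterministic method *two-phase* if each sweep first calls block 1, and then fixes the arguments for blocks $2,\dots,p$ before seeing any of their replies. GR-PPA is two-phase. It remains so under adaptive parameters, relaxation, momentum, anchoring and averaging. Fully parallel methods are two-phase as well.

**Theorem 2.4.** *For $p\ge3$, every two-phase method with $T$ sweeps has worst-case error at least $\sqrt{p-1}\,\rho R/(2T)$.*

**Proof.** We apply Lemma 2.4 with $N=pT$. Let $a=\rho/\sqrt T$ and $\Lambda_t=a(e_1+\dots+e_t)$, with $\Lambda_0=0$ and the $e_t$ defined as follows.

In sweep $t$, answer block 1 with the slope $\Lambda_{t-1}$. The method now fixes its calls to the other blocks. Choose a three-dimensional subspace $V_t$ orthogonal to $V_1,\dots,V_{t-1}$, to all replies so far, and to all vectors $d^k$ fixed so far. This is possible since $m\ge2N+3T$.

In $V_t$, choose a unit vector $e_t$ and unit vectors $n_{t,2},\dots,n_{t,p}$ that are orthogonal to $e_t$ and sum to zero. Equally spaced points on a circle will do, as $p-1\ge2$. Answer block $i\ge2$ with the slope
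$$g^k=\Lambda_{t-1}+\frac a2(e_t-n_{t,i}).$$
Let $\lambda^*=\Lambda_T$, which has norm $\rho$.

Condition (a) of Lemma 2.4 holds for block 1 by the choice of the subspaces. For $i\ge2$, the reply is $d^k$ minus $\sigma_k^{-1}$ times a convex combination of the slopes used so far for block $i$. Its component in $V_t$ is therefore a multiple of $e_t-n_{t,i}$. Each difference $g-g^k$ in condition (a) equals $\frac a2(e_t+n_{t,i})$ plus a vector of $V_{t+1}+\dots+V_T$. It is thus orthogonal to the reply.

For $0<r<R/\sqrt{T(p-1)}$, set $x_1^\circ=0$ and $c_1=0$. For $i\ge2$, set $x_i^\circ=r\sum_tn_{t,i}$ and $c_i=ar/2$. Then $\sum_ix_i^\circ=0$ and $\sum_i\|x_i^\circ\|^2<R^2$, and condition (b) holds with equality. The worst-case error is therefore at least $(p-1)ar/2$. Letting $r$ increase to its upper bound finishes the proof. $\square$

## 3 Comparison with GR-PPA

After $T$ sweeps, that is, $N=pT$ calls, the guarantee (2.11) is
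$$\frac{\kappa_p\,\rho R}{p(T-1)+1}\ \sim\ \sqrt{\frac{p^2-1}{12p}}\ \frac{\rho R}T\qquad(T\to\infty).\tag{3.1}$$
For $p\ge3$ we have $\kappa_p\le p\sqrt{p-1}/3$. So for every $T\ge3$, this guarantee is strictly below the lower bound of Theorem 2.4. The ratio of that lower bound to the guarantee tends to $\sqrt{3p/(p+1)}\ge3/2$.

The estimate (1.3) can also be compared directly, for all $p\ge2$. After the factor $\tau$ of [1] is absorbed into the multiplier, the proximal matrix has the quadratic form
$$\|(u,\lambda)\|_G^2=\sum_ig_i\|A_ix_i\|^2-2\Big\langle\lambda,\ \varepsilon A_1x_1+\sum_{i\ge2}A_ix_i\Big\rangle+s\|\lambda\|^2$$
with scalars $g_i,\varepsilon,s$. Let $S\subset\{2,\dots,p\}$ have $\lfloor p/2\rfloor$ elements. Reversing the signs of the blocks in $S$ and using positivity of $G$ gives
$$\|(u,\lambda)\|_G^2\ge-4\Big\langle\lambda,\sum_{i\in S}A_ix_i\Big\rangle.$$

Take $A_i=\mathbf I$, $\mathcal X_i=\mathbb R^m$, $b=0$ and $w^0=0$. Even over the feasible points of $\mathcal B$, the right-hand side reaches
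$$4\rho R\sqrt{|S|(p-|S|)/p}\ \ge\ 2\rho R\sqrt{(p^2-1)/p}.$$
For every admissible choice of parameters, the error bound supplied by (1.3) is therefore at least $\sqrt{(p^2-1)/p}\,\rho R/(\gamma T)$. Asymptotically this exceeds (3.1) by the factor $2\sqrt3/\gamma>\sqrt3$.

Table 1 lists the leading coefficients, computed from these formulas. The experiments of [1] use $p=3$ and $\gamma=1.8$.

| $p$ | SW-PPA (optimal) | Any two-phase method (at least) | Estimate (1.3), $\gamma=1.8$ (at least) |
|---|---|---|---|
| 3 | 0.471 | 0.707 | 0.907 |
| 10 | 0.908 | 1.500 | 1.748 |
| 100 | 2.887 | 4.974 | 5.555 |

*Table 1: Coefficient of $\rho R/T$ as $T\to\infty$.*

## 4 Concluding remarks

Under the hypotheses of [1], and with subproblems of the same form, SW-PPA replaces the ergodic estimate (1.3) by an estimate for the last subproblem solutions with the smallest possible leading constant. A change of algorithm is needed for this, since for $p\ge3$ Theorem 2.4 excludes that constant for GR-PPA. The price is that the subproblems within a sweep are solved sequentially.

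The lower bounds concern deterministic methods and allow the dimension to grow with $N$. For finite sums, randomization is known to improve the dependence on the number of terms [17], and we make no claim about randomized methods. Two questions remain open. The first is the exact value of $\mathcal E_{p,N}$ for $p\ge3$, which Theorem 2.3 locates within $p-2$ calls. The second is whether the multiplier output of option L converges when the optimal multiplier is not unique.

## References

[1] J. Bai, J. Li, P. Dai, J. Li, General parameterized proximal point algorithm with applications in statistical learning, arXiv:1812.03763.

[2] J. Bai, H. Zhang, J. Li, A parameterized proximal point algorithm for separable convex optimization, Optim. Lett. 12 (2018); arXiv:1812.03759.

[3] K. Bredies, E. Chenchene, E. Naldi, Graph and distributed extensions of the Douglas–Rachford method, SIAM J. Optim. 34 (2024); arXiv:2211.04782.

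[4] K. Chen, D. Sun, Y. Yuan, G. Zhang, X. Zhao, ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound, arXiv:2608.16610.

[5] A. Cutkosky, Anytime online-to-batch, optimism and acceleration, Proc. ICML, 2019.

[6] D. Davis, W. Yin, Convergence rate analysis of several splitting schemes, arXiv:1406.4834.

[7] Y. Drori, The exact information-based complexity of smooth convex minimization, J. Complexity 39 (2017).

[8] G. Gu, J. Yang, On the optimal ergodic sublinear convergence rate of the relaxed proximal point algorithm for variational inequalities, arXiv:1905.06030.

[9] U. Jang, E. K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, arXiv preprint, 2025.

[10] H. Li, Z. Lin, Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis, J. Sci. Comput. 79 (2019).

[11] B. Martinet, Régularisation d'inéquations variationnelles par approximations successives, Rev. Française Informat. Recherche Opérationnelle 4 (1970).

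[12] A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[13] E. D. H. Nguyen, J. J. Suh, X. Jiang, S. Ma, Exact worst-case convergence rates for Douglas–Rachford and Davis–Yin splitting methods, arXiv:2506.23475.

[14] J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. ICML, 2022.

[15] R. T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976).

[16] S. Sabach, M. Teboulle, Faster Lagrangian-based methods in convex optimization, SIAM J. Optim. 32 (2022).

[17] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, Proc. NeurIPS, 2016; arXiv:1605.08003.

[18] F. Xue, H. Zhang, A frugal primal-dual splitting with minimal lifting over arbitrary rooted trees, arXiv:2607.18932.
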